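# Optimal control of the Laplace-Beltrami operator on polyhedral surfaces – curvature and the attainable order of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hinze and Vierling approximate a control constrained elliptic problem on a surface $\Gamma$ by posing it on a polyhedron. With $N$ triangles they obtain an error of order $h^2\sim N^{-1}$. We determine when a better polyhedron gives a better order, for smooth, closed, connected $\Gamma\subset\mathbb R^3$ and a fixed control cost. We admit all polyhedra in a fixed small Lipschitz neighborhood of $\Gamma$, transfer functions by the closest point projection, and solve the state equation exactly on the polyhedron. The worst-case $L^2$-error of the control over the unit ball of desired states in $H^s$, $s\ge1$, can be made $o(N^{-1})$ if and only if $\Gamma$ is convex. If the Gauss curvature is positive, the best order is exactly $N^{-3/2}$. It is attained by quadratic finite elements on suitable inscribed triangulations with flat, shape-regular faces.

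## 1 Introduction

Let $\Gamma\subset\mathbb R^3$ be a compact, connected $C^\infty$ surface without boundary. This paper asks how accurately the problem

$$
\min\ \frac12\|y-z\|_{L^2(\Gamma)}^2+\frac\alpha2\|u\|_{L^2(\Gamma)}^2\quad\text{subject to}\quad -\Delta y+\mathbf c\,y=u,\quad u\in U_{ad}\tag{1.1}
$$

can be solved once $\Gamma$ has been replaced by a polyhedral surface. Here $\Delta$ is the Laplace-Beltrami operator, $\alpha>0$ is fixed, $\mathbf c\in\{0,1\}$, and $U_{ad}=\{v\in L^2(\Gamma)\mid a\le v\le b\}$ with constants $a<0<b$. For $\mathbf c=0$, controls and states must in addition have mean value zero.

Hinze and Vierling [HV11] pose (1.1) on an inscribed polyhedron and transfer $z$ by the closest point projection. Combining variational discretization [Hin05] with the linear elements of Dziuk [Dzi88], they prove an $O(h^2)$ error for both values of $\mathbf c$. On a quasi-uniform mesh with $N$ triangles this is $O(N^{-1})$.

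Linear elements can be exchanged for better ones, so what finally limits this concept is the polyhedron. We therefore keep the closest point projection, allow the state equation to be solved exactly on the polyhedron, and optimize over all polyhedra with $N$ triangles that are Lipschitz-close to $\Gamma$. The vertices may leave $\Gamma$, and the triangles may have any shape. The best worst-case error of the control, over a Sobolev ball of desired states, depends on the Gauss curvature $K$ (Theorem 2.2).

- If $K<0$ somewhere, it is of order $N^{-1}$, so the order in [HV11] cannot be improved.
- If $K\ge0$ everywhere, it is $o(N^{-1})$.
- If $K>0$ everywhere, it is of order $N^{-3/2}$. Quadratic elements reach this order on suitable triangulations that satisfy the mesh assumptions of [HV11].

By a theorem of Chern and Lashof [CL58], $K\ge0$ holds exactly when $\Gamma$ is convex.

For the state equation, Demlow [Dem09] proves the $L^2$-estimate $O(h^{r+1}+h^{k+1})$ for elements of degree $r$ on surfaces of degree $k$. Its second term is commonly taken to mean that raising $r$ on flat faces gains nothing, see e.g. [FS18]. Superconvergence of geometric errors is known for curved elements. Bonito, Demlow and Owen [BDO18] obtain orders up to $2k$ for eigenvalues, and additional cancellation for even $k$ is established in [ZSH23] and [HPZ26]. None of these results gives a gain for $k=1$. Hildebrandt, Polthier and Wardetzky [HPW06] characterize the convergence of the exact Laplace-Beltrami operators of polyhedra, and we use their setting of normal graphs. We know of no earlier lower bound for this error that covers all polyhedra, and of no earlier third order $L^2$-estimate for the problem posed on an inscribed polyhedron.

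Our construction combines two classical ideas. Thin inscribed triangles create surplus area, as in the lantern of Schwarz, and a metric that is too short can be repaired by rank-one increments, as in Nash [Nas54]. The lower bounds use a quantitative form of the flux convergence and the energy inequality from homogenization theory [MT97].

We write $\nu$ for the outer normal, $W=D\nu$ for the Weingarten map, $d$ for the signed distance to $\Gamma$, and $\pi(x)=x-d(x)\nabla d(x)$ for the closest point projection. Tangential tensors are extended by zero to $3\times3$ matrices when necessary. Integrals without a domain are over $\Gamma$. The inner product and norm of $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|v\|_s=\|(1-\Delta)^{s/2}v\|$. Constants $c,C>0$ may depend on $\Gamma,\alpha,a,b,s$, but not on the individual polyhedron.

Let $S$ be the solution operator of the state equation, extended by $S1=0$ if $\mathbf c=0$. As in [HV11], the unique optimal control satisfies

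$$
u=\mathrm P_{[a,b]}\Big(-\frac1\alpha p+m\Big),\qquad p=S(y-z),\qquad y=Su,\tag{1.2}
$$

where $m=0$ if $\mathbf c=1$, and $m\in\mathbb R$ enforces the mean value zero if $\mathbf c=0$.

## 2 Discretization

A surface $\Gamma^h$, conformingly triangulated by finitely many flat triangles, is called *admissible* if

$$
\Gamma^h=\{x+\rho(x)\nu(x)\mid x\in\Gamma\},\qquad \|\rho\|_{L^\infty}+\|\nabla\rho\|_{L^\infty}\le\delta_0 .
$$

Here $\delta_0>0$ is any fixed number below a threshold that depends only on $\Gamma$. We identify functions on $\Gamma^h$ and on $\Gamma$ through $\pi$.

A *regular family* consists of admissible surfaces $\Gamma^h$, $h\to0$, whose vertices lie on $\Gamma$ and whose triangles have diameter at most $h$ and angles at least some $\theta>0$. For such a family $\rho=O(h^2)$ and $\nabla\rho=O(h)$, because $d$ vanishes at the vertices. We call the family *quasi-uniform* if $\Gamma^h$ has at most $Ch^{-2}$ faces. Such surfaces exist for all small $h$: subdivide one fine triangulation uniformly and project the nodes onto $\Gamma$.

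**Lemma and Definition 2.1.** *The metric of an admissible surface, pulled back to $\Gamma$, is*

$$
G=(I+\rho W)^2+\nabla\rho\otimes\nabla\rho .\tag{2.1}
$$

*Put $\mu=\sqrt{\det G}$ and $A=\mu G^{-1}$, so that $\det A=1$. The inner product and the Laplace-Beltrami operator of $\Gamma^h$ are*

$$
(v,w)_h=\int\mu vw,\qquad \Delta_hv=\mu^{-1}\operatorname{div}(A\nabla v).
$$

*The normal of $\Gamma^h$ satisfies $|\nu^h-\nu|\le C|\nabla\rho|$. Let $\langle f\rangle_h$ be the mean value over $\Gamma^h$, and define $S_hf\in H^1$ by*

$$
-\Delta_hS_hf+\mathbf c\,S_hf=f-(1-\mathbf c)\langle f\rangle_h ,
$$

*with $\langle S_hf\rangle_h=0$ if $\mathbf c=0$. Then $S_h$ is self-adjoint and nonnegative for $(\cdot,\cdot)_h$, and*

$$
\|S_hf\|_{L^\infty}+\|S_hf\|_{W^{1,4}}\le C\|f\| .\tag{2.2}
$$

*Proof.* The derivative of $x+\rho\nu$ in the direction $\tau$ is $(I+\rho W)\tau+(\nabla\rho\cdot\tau)\nu$. This gives (2.1) and shows that $\nu^h$ is parallel to $\nu-(I+\rho W)^{-1}\nabla\rho$. The weak formulation shows that $S_h$ is self-adjoint, nonnegative and uniformly bounded from $L^2$ to $H^1$.

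For (2.2) we use the perturbation argument of Meyers [Mey63]. The operator $1-\Delta:W^{1,4}\to W^{-1,4}$ is an isomorphism, and $1-\operatorname{div}A\nabla$ differs from it by $O(\delta_0)$ in norm. Finally, $L^2\subset W^{-1,4}$ and $W^{1,4}\subset L^\infty$. ∎

The problem on the polyhedron is

$$
\min_{u\in U_{ad}^h}\ \frac12\|S_hu-z\|_h^2+\frac\alpha2\|u\|_h^2 ,\tag{2.3}
$$

where $U^h_{ad}$ is defined like $U_{ad}$, with the mean value taken over $\Gamma^h$. Let $u_h$ be its solution, and put

$$
E_s(\Gamma^h)=\sup_{\|z\|_s\le1}\|u_h-u\|,\qquad 
\mathcal E_s(N)=\inf\{E_s(\Gamma^h)\mid \Gamma^h\text{ admissible with at most }N\text{ faces}\}.
$$

**Theorem 2.2 (Attainable Order of Convergence).** *Let $\mathbf c\in\{0,1\}$ and $s\ge1$, and let $N$ be large.*

*(a) If $K<0$ at some point, then $cN^{-1}\le\mathcal E_s(N)\le CN^{-1}$.*

*(b) If $K\ge0$ everywhere, then $N\mathcal E_s(N)\to0$ as $N\to\infty$.*

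*(c) If $K>0$ everywhere, then $cN^{-3/2}\le\mathcal E_s(N)\le CN^{-3/2}$.*

*The upper bounds are achieved with all vertices on $\Gamma$.*

Formula (2.1) shows where the distinction comes from. To leading order,

$$
G-I=2\rho W+\nabla\rho\otimes\nabla\rho .
$$

The second term is positive semidefinite, and flat faces prevent it from being small. The first term can cancel it on average where $W$ is definite, but not at a saddle point.

The upper bounds in (b) and (c) are proved in Section 3, and the lower bounds in Sections 5 and 6. We first show that cancellation on average is enough.

**Lemma 2.3.** *For an admissible surface let*

$$
\varepsilon_0=\|G-I\|_{L^\infty},\qquad 
\varepsilon_1=\sup\Big\{\int(G-I):M\ \Big|\ \|M\|_{W^{1,1}(\Gamma;\mathbb R^{3\times3})}\le1\Big\}.
$$

*Then $E_1(\Gamma^h)\le C(\varepsilon_1+\varepsilon_0^2)$.*

*Proof.* Put $\varepsilon=\varepsilon_1+\varepsilon_0^2$ and $\gamma=G-I$. We have $\mu-1=\frac12\operatorname{tr}\gamma+O(\varepsilon_0^2)$ and $A-I=\frac12(\operatorname{tr}\gamma)I-\gamma+O(\varepsilon_0^2)$. Products of two $H^1$ functions lie in $W^{1,1}$, so

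$$
\Big|\int(\mu-1)vw\Big|\le C\varepsilon\|v\|_1\|w\|_1,\qquad
\Big|\int(A-I)\nabla v\cdot\nabla w\Big|\le C\varepsilon\|v\|_2\|w\|_2 .\tag{2.4}
$$

*The state equation.* We claim that

$$
\|(S_h-S)f\|_1\le C\varepsilon_0\|f\|,\qquad \|(S_h-S)f\|\le C\varepsilon\|f\|_1 .\tag{2.5}
$$

Since $S_h1=S1$, we may assume $(f,1)=0$. Let $w=Sf$ and $e=S_hf-w$. For $v\in H^1$,

$$
\int A\nabla e\cdot\nabla v+\mathbf c(e,v)_h=\mathcal R(v):=\int(\mu-1)(f-\mathbf cw)v-\int(A-I)\nabla w\cdot\nabla v-(1-\mathbf c)\langle f\rangle_h(1,v)_h .
$$

Moreover, $(e,1)_h$ equals $\mathcal R(1)$ if $\mathbf c=1$ and $-(w,1)_h$ if $\mathbf c=0$. Therefore

$$
|\mathcal R(v)|\le C\min\{\varepsilon_0\|f\|\|v\|_1,\ \varepsilon\|f\|_1\|v\|_2\},\qquad
|(e,1)_h|\le C\min\{\varepsilon_0\|f\|,\ \varepsilon\|f\|_1\}.
$$

The choice $v=e$ and Poincaré's inequality give the first part of (2.5), and hence $|(e,1)|\le C\varepsilon\|f\|_1$. The choice $v=Se$ gives

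$$
\|e\|^2-(1-\mathbf c)\frac{(e,1)^2}{|\Gamma|}=\int\nabla e\cdot\nabla v+\mathbf c(e,v)\le|\mathcal R(v)|+C\varepsilon_0\|e\|_1\|v\|_1\le C\varepsilon\|f\|_1\|e\|,
$$

which proves the second part.

*Stability.* We use the argument of [HV11, Theorem 2.2]. Let $\hat u$ solve (2.3) with a bounded self-adjoint operator $\hat S$ in place of $S_h$. Let $\tilde y,\tilde p\in L^2$ be arbitrary, and put $\tilde u=\mathrm P_{U^h_{ad}}(-\tilde p/\alpha)$. The variational inequalities for $\hat u$ and $\tilde u$ add up to

$$
\alpha\|\tilde u-\hat u\|_h^2\le(\hat S\hat u-\tilde y,\hat S\tilde u-\hat S\hat u)_h+(\hat S(\tilde y-z)-\tilde p,\tilde u-\hat u)_h .
$$

By Young's inequality,

$$
\alpha\|\tilde u-\hat u\|_h^2\le\frac1\alpha\|\hat S(\tilde y-z)-\tilde p\|_h^2+\|\hat S\tilde u-\tilde y\|_h^2 .\tag{2.6}
$$

Take $\hat S=S_h$, $\tilde y=y$ and $\tilde p=p$. For $\|z\|_1\le1$, the adjoint $p$ is bounded in $H^2$, and $y-z$ and $u$ are bounded in $H^1$ by (1.2). In view of (2.5) it remains to show $\|\tilde u-u\|\le C\varepsilon$. For $\mathbf c=1$ we have $\tilde u=u$.

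*The mean value constraint.* Let $\mathbf c=0$. As all controls are bounded, we may assume that $\varepsilon$ is small. Put $u^t=\mathrm P_{[a,b]}(-p/\alpha+t)$. The function $g(t)=\langle u^t\rangle_h$ is Lipschitz and nondecreasing, and $\tilde u=u^{m_h}$ for a zero $m_h$ of $g$. By (2.4), $|g(m)|\le C\varepsilon$.

For $t$ between $m$ and $m_h$, the continuous function $u^t$ attains its mean value $g(t)\in[a/2,b/2]$. Since $p$ is bounded in $C^{0,1/2}$, the set $\{a<u^t<b\}$ contains a disc of fixed radius. Thus $g'\ge c$ almost everywhere between $m$ and $m_h$, and $|m-m_h|\le C\varepsilon$. ∎

On a regular family $\varepsilon_1\le C\varepsilon_0\le Ch^2$. Since $E_s\le E_1$, this proves the upper bound in Theorem 2.2(a).

Now let $S_h^r$ be the Galerkin approximation of $S_h$ by continuous piecewise polynomials of degree $r$ on the flat faces of $\Gamma^h$. Let $u_h^r$ solve (2.3) with $S_h^r$ in place of $S_h$. For $r=1$ this is the scheme of [HV11].

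**Lemma 2.4.** *On a regular family, $\|u_h^r-u_h\|\le Ch^3$ for $r\ge2$ and $\|z\|_1\le1$, with $C$ depending also on $\theta$.*

*Proof.* Interpolation approximates $Sf$ in $H^1$ within $Ch\|f\|$, and within $Ch^2\|f\|_1$. By the first part of (2.5), $S_hf$ can be approximated equally well. Céa's lemma and the Aubin-Nitsche argument on $\Gamma^h$ give $\|(S_h^r-S_h)f\|\le Ch^3\|f\|_1$.

Apply (2.6) with $\hat S=S_h^r$, $\tilde y=S_hu_h$ and $\tilde p=S_h(\tilde y-z)$, so that $\tilde u=u_h$. The functions $\tilde y-z$ and $u_h$ are bounded in $H^1$ by (2.2). ∎

## 3 Construction of the triangulations

Let $\mathcal T$ be a triangulation of a plane triangle $T$, and let $B$ be a symmetric $2\times2$ matrix. Let $\ell$ be the function $\frac12Bx\cdot x$ minus its piecewise affine interpolant on $\mathcal T$. It does not depend on the choice of origin. We define

$$
\mathcal M(\mathcal T,B)=\frac1{|T|}\int_T\big(2\ell B+\nabla\ell\otimes\nabla\ell\big).
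$$

This matrix is homogeneous of degree two in $B$. For symmetric invertible $L$, a change of variables gives

$$
\mathcal M(\mathcal T,LBL)=L\,\mathcal M(L\mathcal T,B)\,L .\tag{3.1}
$$

Given a regular family, choose a vertex $x_T$ of each face $T$. Let $W_T$ be the restriction of the quadratic form $D^2d(x_T)=W(x_T)$ to the plane of $T$.

**Lemma 3.1.** *Let $\Gamma^h$ be a regular family. Suppose that every face $T$ carries a triangulation $\mathcal T_T$ with angles at least $\theta'>0$, whose boundary nodes divide each side into $k$ equal parts. Project all nodes onto $\Gamma$. For small $h$ the resulting surfaces $\tilde\Gamma^h$ form a regular family, with diameters at most $2h$, and*

$$
E_1(\tilde\Gamma^h)\le C\max_T|\mathcal M(\mathcal T_T,W_T)|+C'h^3 .
$$

*Only $C'$ and the threshold for $h$ depend on $\theta$ and $\theta'$.*

*Proof.* In this proof the $O$-constants may depend on $\theta$ and $\theta'$. Let $X:\Gamma^h\to\mathbb R^3$ be the piecewise affine interpolant of $\pi$ on the subdivisions, so that $\tilde\Gamma^h=X(\Gamma^h)$. Both $\pi-\mathrm{id}$ and $X-\pi$ are $O(h^2)$ on $\Gamma^h$, with tangential derivatives $O(h)$. In particular, $X$ changes angles by $O(h)$ and lengths by a factor $1+O(h)$.

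Put $\Theta=\pi\circ X$. The map $\Theta\circ(\pi|_{\Gamma^h})^{-1}:\Gamma\to\Gamma$ differs from the identity by a map with Lipschitz constant $O(h)$. It is therefore injective, and it is onto by invariance of domain. Thus $\tilde\Gamma^h$ is the normal graph of $\tilde\rho=d\circ X\circ\Theta^{-1}$.

On each small triangle in $T$, the function $d\circ X$ vanishes at the vertices and has Hessian $W_T+O(h)$. If $\ell$ is formed with $B=W_T$, it follows that

$$
\tilde\rho\circ\Theta=\ell+O(h^3),\qquad(\nabla\tilde\rho)\circ\Theta=\nabla\ell+O(h^2),\qquad \ell=O(h^2),\quad\nabla\ell=O(h).
$$

So $\tilde\Gamma^h$ is admissible, its metric $\tilde G$ has $\varepsilon_0=O(h^2)$, and

$$
(\tilde G-I)\circ\Theta=2\ell W_T+\nabla\ell\otimes\nabla\ell+O(h^3).
$$

The Jacobian of $\Theta$ is $1+O(h)$. Hence the mean of $\tilde G-I$ over $\Theta(T)$ is $\mathcal M(\mathcal T_T,W_T)+O(h^3)$.

Split a test field $M$ on each $\Theta(T)$ into its mean and a remainder. The remainder has $L^1$-norm at most $Ch\|\nabla M\|_{L^1(\Theta(T))}$, since $\Theta(T)$ is a bi-Lipschitz image of a convex set. This yields $\varepsilon_1\le\max_T|\mathcal M(\mathcal T_T,W_T)|+O(h^3)$, and Lemma 2.3 applies. ∎

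It remains to solve the plane problem $\mathcal M=0$. We start from a mesh that is equilateral outside a boundary layer.

**Lemma 3.2.** *Let $\Lambda\ge1$, and let $T$ be a plane triangle with diameter at most $\Lambda$ and inradius at least $1/\Lambda$. For every integer $k>\Lambda^2$, the triangle $kT$ has a triangulation with the following properties.*

1. *Its boundary nodes divide each side into $k$ equal parts.*
2. *All its triangles have diameter at most $C_\Lambda$ and area at least $1/C_\Lambda$.*
3. *All but $C_\Lambda k$ of them are cells of one equilateral lattice with side length $1$.*

*Proof.* As nodes take the division points and the lattice points of $kT$ whose distance from the boundary exceeds $\Lambda$. Consecutive boundary nodes have distance between $2/\Lambda$ and $\Lambda$. A node that is not on a given side has distance at least $c_\Lambda$ from the line of that side. Hence the nodes are $c_\Lambda$-separated. Every point of $kT$ is within $2\Lambda+1$ of a node.

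Take a Delaunay triangulation of the nodes, so that no open circumdisc contains a node. A triangle with circumradius at most $2\Lambda+1$ satisfies property 2, by separation.

If the circumradius is larger, the circumcenter lies outside $kT$. The point of $kT$ nearest to it lies in the open circumdisc, hence strictly between two consecutive boundary nodes. The line of that side separates the center from $kT$ and cuts a chord of length at most $\Lambda$ from the disc. The triangle lies in the smaller circular segment over this chord. So its diameter is at most $\Lambda$, and its vertices are boundary nodes. As the inradius of $kT$ exceeds $\Lambda$, no point of $kT$ is within $\Lambda$ of all three sides. Two of the vertices thus lie on a common side, and the third has distance at least $c_\Lambda$ from its line. This proves property 2.

If the three vertices of a lattice cell are nodes, and lie farther than $\Lambda$ from the boundary, its closed circumdisc contains no further node. Such a cell belongs to the triangulation. The rest of $kT$ has area at most $C_\Lambda k$, which gives property 3. ∎

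**Lemma 3.3.** *For $k\ge k_0(\Lambda)$, three further interior nodes can be inserted into this triangulation so that the resulting triangulation $\mathcal T$ satisfies $\mathcal M(\mathcal T,I)=0$. Its angles are bounded below in terms of $\Lambda$ and $k$.*

*Proof.* On a lattice cell centered at the origin, $\ell=\frac12(|x|^2-\frac13)$, and the mean of $x\otimes x$ is $\frac1{24}I$. The mean of $2\ell I+\nabla\ell\otimes\nabla\ell$ is therefore

$$
\Big(\frac1{12}-\frac13+\frac1{24}\Big)I=-\frac5{24}I .
$$

Let $n_1,n_2,n_3$ be unit normals to the three edge directions of the lattice. The matrices $n_i\otimes n_i$ form a basis of the symmetric matrices, and their sum is $\frac32I$. Before the insertion we thus have

$$
|kT|\,\mathcal M=-\tau_*\sum_{i=1}^3n_i\otimes n_i+O(k),\qquad\tau_*=\frac5{36}k^2|T| .
$$

Consider the cell with vertices $(\pm\frac12,0)$ and $(0,\frac{\sqrt3}2)$. Insert the node $(0,\epsilon)$, where $0<\epsilon\le\frac14$, and join it to the three vertices. Two of the new triangles have angles bounded below independently of $\epsilon$, and they contribute $O(1)$. The third has area $\epsilon/2$. On it, the interpolant of $\frac12|x|^2$ is $\frac18+(\frac\epsilon2-\frac1{8\epsilon})x_2$. So $\ell=O(1)$ and $\nabla\ell=\frac1{8\epsilon}n+O(1)$ with $n=(0,1)$. The insertion therefore changes $|kT|\,\mathcal M$ by

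$$
\tau\,n\otimes n+O(1),\qquad\tau=\frac1{128\epsilon}.
$$

Do this in three different cells, with normals $n_i$ and parameters $\tau_i\in[\frac12\tau_*,\frac32\tau_*]$. Then

$$
|kT|\,\mathcal M=\sum_{i=1}^3\big(\tau_i-\tau_*+r_i(\tau)\big)\,n_i\otimes n_i ,
$$

where the $r_i$ are continuous and $|r_i|\le C_\Lambda k$. For large $k$, the map $\tau\mapsto(\tau_*-r_i(\tau))_i$ sends the cube $[\frac12\tau_*,\frac32\tau_*]^3$ into itself. Brouwer's theorem provides a fixed point, and there $\mathcal M=0$. The angle bound follows from $\tau_i\le\frac32\tau_*$. ∎

**Theorem 3.4 (Third Order on Flat Triangles).** *Let $K>0$, and let $\Gamma^h$ be any regular family. Each face can be divided into a bounded number of triangles so that, after projection of the new nodes onto $\Gamma$, one obtains for small $h$ a regular family on which*

$$
\|u_h-u\|+\|u_h^r-u\|\le Ch^3\qquad\text{for } r\ge2 \text{ and }\|z\|_1\le1 .
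$$

*The subdivision does not depend on $z,\alpha,a,b$ or $\mathbf c$. The constants depend also on the angle bound of the given family.*

*Proof.* For small $h$ the forms $W_T$ are uniformly positive definite. Let $h_T$ be the diameter of $T$, and put $L=h_T^{-1}W_T^{1/2}$. All triangles $LT$ satisfy the hypothesis of Lemma 3.2 with one $\Lambda$. Fix $k=k_0(\Lambda)$, triangulate $kLT$ by Lemma 3.3, and pull the result back to $T$. The angles are bounded below independently of $T$ and $h$.

Since $W_T$ is a multiple of $(kL)^2$, formula (3.1) gives $\mathcal M(\mathcal T_T,W_T)=0$. Now apply Lemmas 3.1 and 2.4. ∎

Starting from a quasi-uniform family, we obtain the upper bound in Theorem 2.2(c). Where the curvature degenerates we use stretched triangles instead.

**Theorem 3.5.** *If $K\ge0$, then $N\mathcal E_1(N)\to0$, and this is achieved with vertices on $\Gamma$.*

*Proof.* The surface is convex, so $W_T\ge0$. Take a quasi-uniform regular family and fix $0<\delta<1$. Put

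$$
L=h_T^{-1}W_T^{1/2}\quad\text{if }W_T\ge\delta I,\qquad L=\delta^{-1/4}h_T^{-1}(W_T+\delta I)^{1/2}\quad\text{otherwise}.
$$

In the second case $\det(W_T+\delta I)\le C\delta$. So in both cases $|LT|\le C$, with $C$ independent of $\delta$. All triangles $LT$ satisfy the hypothesis of Lemma 3.2 with some $\Lambda=\Lambda(\delta)$. Triangulate $kLT$ by Lemma 3.3 in the first case and by Lemma 3.2 in the second. This uses at most $Ck^2+C_\delta k$ triangles per face.

In the first case $\mathcal M(\mathcal T_T,W_T)=0$. In the second, $W_T=(kL)B(kL)$ with $0\le B\le\delta^{1/2}h_T^2k^{-2}I$, and $|kL|^2\le Ck^2\delta^{-1/2}h_T^{-2}$. Lemma 3.2 and (3.1) give

$$
|\mathcal M(\mathcal T_T,W_T)|\le|kL|^2\Big(C+\frac{C_\delta}k\Big)|B|^2\le\Big(C+\frac{C_\delta}k\Big)\frac{\delta^{1/2}h^2}{k^2}.
$$

Fix $k$ so large, depending on $\delta$, that the terms with $C_\delta$ are absorbed. Then $\tilde\Gamma^h$ has at most $Ck^2h^{-2}$ faces, and Lemma 3.1 gives $E_1(\tilde\Gamma^h)\le C\delta^{1/2}h^2k^{-2}+C'h^3$. Choosing $h$ with $Ck^2h^{-2}=N$, we find $\limsup N\mathcal E_1(N)\le C\delta^{1/2}$. Since $\delta$ was arbitrary, the claim follows. ∎

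## 4 Consequences of a small control error

From now on $\Gamma^h$ is an arbitrary admissible surface and $E=E_s(\Gamma^h)$. The box constraints imply $E\le C$. The constant in $O(E)$ may depend on the smooth functions involved, but never on $\Gamma^h$.

We first pass from the optimal controls to the operator $\Delta_h$. The controls are given by a function of $S_h$ that need not be injective on the spectrum, so finitely many eigenfunctions have to be excluded. For a subspace $Y$, we write $Y^\perp$ for the *smooth* functions orthogonal to $Y$ in $L^2(\Gamma)$.

**Lemma 4.1.** *There is a space $Y$, independent of $\Gamma^h$ and spanned by finitely many eigenfunctions of $\Delta$, with the following property. For each $\phi\in Y^\perp$ there is a function $\phi_h$, bounded in $W^{1,4}$ independently of $\Gamma^h$, such that*

$$
\|\phi_h-\phi\|+\|\Delta_h\phi_h-\Delta\phi\|=O(E).
$$

*Proof.* Let $F(t)=t/(t^2+\alpha)$. The minimizers of (1.1) and (2.3) over all of $L^2$ are $F(S)z$ and $F(S_h)z$. For $\mathbf c=0$ they have mean value zero on $\Gamma$ and $\Gamma^h$, respectively. By (2.2) and its analogue for $S$, their maximum norms are at most $C\|z\|$. So they are the optimal controls whenever $\|z\|_s$ is below a fixed constant. By linearity,

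$$
\|(F(S_h)-F(S))z\|\le CE\|z\|_s\qquad\text{for all }z\in H^s .
$$

Let $e_j$ be an orthonormal basis of eigenfunctions of $\Delta$, with $Se_j=t_je_j$. Let $C_0$ bound the spectra of all $S_h$. Let $Y$ be spanned by the constants and by the $e_j$ with $C_0t_j>\alpha/2$. For the remaining $j$, the operator $\alpha-t_jS_h$ has an inverse of norm at most $2/\alpha$ for $\|\cdot\|_h$, and

$$
(S_h-t_j)e_j=(t_j^2+\alpha)(S_h^2+\alpha)(\alpha-t_jS_h)^{-1}\big(F(S_h)-F(t_j)\big)e_j .
$$

Hence $\|(S_h-S)e_j\|\le CE\|e_j\|_s$. For smooth $f$ the series $\sum_j|(f,e_j)|\,\|e_j\|_s$ converges, by Weyl's law. Therefore

$$
\|(S_h-S)f\|=O(E)\qquad\text{for }f\in Y^\perp .\tag{4.1}
$$

Given $\phi\in Y^\perp$, put $f=\mathbf c\phi-\Delta\phi\in Y^\perp$ and $\phi_h=S_hf$. Then $\|\phi_h-\phi\|=O(E)$, and (2.2) gives the $W^{1,4}$-bound. If $\mathbf c=1$, then $\Delta_h\phi_h-\Delta\phi=\phi_h-\phi$. If $\mathbf c=0$, then

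$$
\Delta_h\phi_h-\Delta\phi=\langle f\rangle_h=\langle(S_h-S)\Delta f\rangle_h ,
$$

which is $O(E)$ by (4.1). ∎

Membership in $Y^\perp$ is no restriction locally. By unique continuation for eigenfunctions, no nonzero element of $Y$ vanishes on an open set. Consequently, *any smooth function can be changed outside a given small closed disc so that it belongs to $Y^\perp$.*

To remove the restriction from test functions we use a theorem of Lazarev and Lieb [LL13, Theorem 1.1]: for real $f_1,\dots,f_n\in L^1(0,1)$ there is a real $g\in C_c^\infty(0,1)$ with $\int_0^1f_je^{ig}=0$ for all $j$. A Morse function $\Gamma\to[0,1]$ pushes measures with smooth densities forward to absolutely continuous measures. Hence, for any smooth $\psi$ and $\chi$, there are smooth real $\eta_1,\eta_2$ on $\Gamma$ with

$$
\eta_1^2+\eta_2^2=1,\qquad\eta_i\psi\in Y^\perp,\qquad\eta_i\chi\in Y^\perp .\tag{4.2}
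$$

**Lemma 4.2.** *Let $\mu_0=|\Gamma^h|/|\Gamma|$ and $\phi\in Y^\perp$. For all smooth functions $g$, smooth tangent fields $X$ and smooth $\psi\ge0$,*

$$
\int\mu g=\mu_0\int g+O(E),\tag{4.3}
$$

$$
\int A\nabla\phi_h\cdot X=\int\mu\nabla\phi\cdot X+O(E),\tag{4.4}
$$

$$
\int\psi\mu\,(I-G^{-1})\nabla\phi\cdot\nabla\phi\le C_{\phi,\psi}E .\tag{4.5}
$$

*Proof of (4.3).* For $\psi,\chi\in Y^\perp$ we have $(\psi_h,\Delta_h\chi_h)_h=(\chi_h,\Delta_h\psi_h)_h$, and so

$$
\int\mu(\psi\Delta\chi-\chi\Delta\psi)=O(E).
$$

For an arbitrary smooth $\chi$, choose $\eta_i$ by (4.2) with $\psi=1$. Apply the last formula to the pairs $(\eta_i,\eta_i\chi)$ and add. Since $\sum\eta_i\nabla\eta_i=0$, the result is $\int\mu\Delta\chi=O(E)$. Every smooth $g$ is a constant plus some $\Delta\chi$.

*Proof of (4.4).* For smooth $\psi$ and $v\in H^1$, integration by parts gives

$$
\int\psi A\nabla\phi_h\cdot\nabla v=-(\Delta_h\phi_h,\psi v)_h-\int vA\nabla\phi_h\cdot\nabla\psi=O(\|v\|).\tag{4.6}
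$$

First let $\psi,\chi\in Y^\perp$. By the product rule,

$$
2\int\psi_hA\nabla\phi_h\cdot\nabla\chi_h=(\Delta_h\psi_h,\phi_h\chi_h)_h-(\Delta_h\phi_h,\psi_h\chi_h)_h-(\Delta_h\chi_h,\psi_h\phi_h)_h .\tag{4.7}
$$

The functions $\phi_h,\psi_h,\chi_h$ are uniformly bounded. So the right side is $\int\mu g+O(E)$, where

$$
g=\phi\chi\Delta\psi-\psi\chi\Delta\phi-\psi\phi\Delta\chi .
$$

The same identity on $\Gamma$ shows that $g-2\psi\nabla\phi\cdot\nabla\chi$ has mean value zero. By (4.3), the right side of (4.7) equals $2\int\mu\psi\nabla\phi\cdot\nabla\chi+O(E)$.

On the left side, replacing $\psi_h$ by $\psi$ costs at most $C\|\psi_h-\psi\|\,\|\nabla\phi_h\|_{L^4}\|\nabla\chi_h\|_{L^4}=O(E)$. Replacing $\chi_h$ by $\chi$ then costs $O(E)$, by (4.6). This proves (4.4) for $X=\psi\nabla\chi$ with $\psi,\chi\in Y^\perp$.

For arbitrary smooth $\psi$ and $\chi$, (4.2) gives $\psi\nabla\chi=\sum_i\eta_i\psi\,\nabla(\eta_i\chi)$. Finally, every tangent field is of the form $X=\sum_{j=1}^3X_j\nabla x_j$.

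*Proof of (4.5).* With $e=\phi_h-\phi$,

$$
0\le\int\psi A\nabla e\cdot\nabla e=\int\psi A\nabla\phi_h\cdot\nabla e-\int\psi A\nabla\phi_h\cdot\nabla\phi+\int\psi A\nabla\phi\cdot\nabla\phi .
$$

The first integral on the right is $O(E)$ by (4.6). The second is $\int\psi\mu|\nabla\phi|^2+O(E)$ by (4.4). Since $A=\mu G^{-1}$, the claim follows. ∎

## 5 The case $\min K<0$

**Theorem 5.1.** *If $K(x_0)<0$ for some $x_0\in\Gamma$, then every admissible surface with $N$ faces satisfies $E_s(\Gamma^h)\ge cN^{-1}$.*

*Proof.* Let $B_R$ denote the geodesic disc of radius $R$ about $x_0$. Choose smooth $\phi_1,\phi_2$ whose gradients at $x_0$ are the two principal directions, and put $w_i=W\nabla\phi_i\cdot\nabla\phi_i$. Fix a small closed disc $\overline{B_{R_0}}$ on which $w_1>0>w_2$, the two gradients are linearly independent, and the Gauss map is bi-Lipschitz. After a change outside this disc, $\phi_1,\phi_2\in Y^\perp$.

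For $R\le R_0$, let $\omega$ be a smooth nonincreasing function of the distance to $x_0$, equal to $1$ on $B_{R/2}$ and to $0$ outside $B_R$. Put

$$
\mathrm d\lambda=\omega\mu\,\mathrm d\Gamma,\qquad I_0=\int\rho^2\,\mathrm d\lambda,\qquad I_1=\int|\nabla\rho|^2\,\mathrm d\lambda .
$$

Until $R$ is fixed, $C$ depends on $\Gamma$ only. By (2.1),

$$
I-G^{-1}=2\rho W+\nabla\rho\otimes\nabla\rho+O(\rho^2+\delta_0^2|\nabla\rho|^2).
$$

We apply (4.5) with $\phi=\phi_i$ and $\psi=\omega/|w_i|$, and obtain

$$
\pm2\int\rho\,\mathrm d\lambda+\int\frac{(\nabla\rho\cdot\nabla\phi_i)^2}{|w_i|}\,\mathrm d\lambda\le C_RE+C(I_0+\delta_0^2I_1).
$$

The sign is $+$ for $i=1$ and $-$ for $i=2$. In the sum of the two inequalities the linear terms cancel. For small $\delta_0$ this gives the first of the estimates

$$
I_1\le C_RE+CI_0,\qquad\Big|\int\rho\,\mathrm d\lambda\Big|\le C_RE+CI_0 .\tag{5.1}
$$

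The second then follows from the two inequalities taken separately.

Let $\rho_0$ be the mean of $\rho$ over $B_{R/2}$. Poincaré's inequality gives $\int_{B_t}(\rho-\rho_0)^2\le CR^2\int_{B_t}|\nabla\rho|^2$ for $R/2\le t\le R$. The weight $\omega$ is an average of the indicator functions of these discs, so $\int(\rho-\rho_0)^2\,\mathrm d\lambda\le CR^2I_1$. Using $|\rho|\le\delta_0$ and (5.1), we get

$$
I_0\le CR^2I_1+\frac{(\int\rho\,\mathrm d\lambda)^2}{\lambda(\Gamma)}\le CR^2I_1+\delta_0\Big|\int\rho\,\mathrm d\lambda\Big|\le C_RE+C(R^2+\delta_0)I_0 .
$$

Fix $R$ and the threshold for $\delta_0$ so that the last term can be absorbed. Then $I_0$ and $I_1$ are $O(E)$, and therefore

$$
\int_{B_{R/2}}|\nu^h-\nu|^2\le CE .\tag{5.2}
$$

The normal $\nu^h$ takes at most $N$ values, and $\nu$ is bi-Lipschitz on $B_{R/2}$. So the part of this disc where $|\nu^h-\nu|\le t$ has area at most $CNt^2$. For $t^2=c/N$ this is at most half of the disc. Hence the left side of (5.2) is at least $c/N$. ∎

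Together with Lemmas 2.3 and 2.4 this gives a statement about the computable schemes.

**Corollary 5.2.** *Let $\Gamma$ be nonconvex, $s\ge1$ and $r\ge2$. On every quasi-uniform regular family, and for small $h$,*

$$
ch^2\le\sup_{\|z\|_s\le1}\|u_h^r-u\|\le Ch^2 ,
$$

*with constants depending also on the family.*

## 6 The case $K>0$

Here the metric error can vanish on average, and the obstruction lies within the single faces. A flat face is not conformal to its projection onto $\Gamma$. We show that a small control error forces it to be nearly so.

The Gauss map is now a diffeomorphism onto the sphere. Since the sphere carries no continuous line field, $\Gamma$ has an umbilic point $x_0$, where $W(x_0)=\kappa I$ with $\kappa>0$. Let $J=\nu\times$ be the tangential rotation by a right angle. Choose an isothermal coordinate $\phi+i\chi$ near a small closed disc $\overline{B_{4R}}$ about $x_0$, so that $\nabla\chi=J\nabla\phi\ne0$ there. Extend $\phi$ and $\chi$ to elements of $Y^\perp$.

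The Cauchy-Riemann equations of $\Gamma^h$ for a function $f+ig$ read $\nabla g=JA\nabla f$. The next lemma says that $\phi_h+i\mu_0\chi_h$ nearly satisfies them.

**Lemma 6.1.** $\ \|JA\nabla\phi_h-\mu_0\nabla\chi_h\|_{L^2(B_R)}=O(E)$.

*Proof.* The functions $\phi$ and $\chi$ are harmonic in $B_{4R}$. So $\operatorname{div}(A\nabla\phi_h)$ and $\operatorname{div}(A\nabla\chi_h)$ are $O(E)$ in $L^2(B_{4R})$. Solving a Dirichlet problem, we find a field $Z$ that is $O(E)$ in $L^2(B_{4R})$ and makes $A\nabla\phi_h+Z$ divergence free. Hence there is $v\in H^1(B_{4R})$ with

$$
\nabla v=J(A\nabla\phi_h+Z)-\mu_0\nabla\chi_h .
$$

We normalize $v$ by $\int v\omega=0$, for a fixed $\omega\in C_c^\infty(B_{4R})$ with integral one.

Since $A$ is symmetric and $\det A=1$, we have $AJA=J$. Thus

$$
\operatorname{div}(A\nabla v)=\operatorname{div}(AJZ)-\mu_0\operatorname{div}(A\nabla\chi_h),
$$

which is $O(E)$ in $H^{-1}(B_{4R})$. Let $\vartheta\in C_c^\infty(B_{4R})$ with $0\le\vartheta\le1$. Testing with $\vartheta^2v$ gives the Caccioppoli inequality

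$$
\|\vartheta v\|_1\le C\|v\nabla\vartheta\|+CE ,\tag{6.1}
$$

with $C$ independent of $\vartheta$.

Next we show that $v$ is small as a distribution. Every $g\in C_c^\infty(B_{4R})$ can be written as $g=\omega\int g+\operatorname{div}X$, with $X$ smooth and compactly supported in $B_{4R}$. By (4.3), (4.4) and Lemma 4.1,

$$
\int vg=-\int\nabla v\cdot X=-\mu_0\int(J\nabla\phi-\nabla\chi)\cdot X+O(E)=O(E).
$$

Apply the Banach-Steinhaus theorem to the functionals $g\mapsto E^{-1}\int vg$, indexed by the admissible surfaces with $E>0$, on the Fréchet space of smooth functions supported in $\overline{B_{3R}}$. It yields an integer $\sigma\ge1$ and a constant $C$ with

$$
\Big|\int vg\Big|\le CE\|g\|_\sigma\tag{6.2}
$$

for all such $g$ and all admissible surfaces. If $E=0$, both sides vanish.

Put $R_j=(3-2^{-j})R$ and $V_j=\|v\|_{L^2(B_{R_j})}$. Let $\vartheta_j$ equal $1$ on $B_{R_j}$ and vanish outside $B_{R_{j+1}}$, with derivatives of order $l$ bounded by $C_l2^{jl}$. Then (6.1) and (6.2) give

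$$
\|\vartheta_jv\|_1\le C2^jV_{j+1}+CE,\qquad\|\vartheta_jv\|_{-\sigma}\le C2^{j\sigma}E .
$$

We use $\|w\|\le\epsilon\|w\|_1+\epsilon^{-\sigma}\|w\|_{-\sigma}$, with $\epsilon$ a small fixed multiple of $2^{-j}$, and find

$$
V_j\le2^{-2\sigma-1}V_{j+1}+C4^{j\sigma}E .
$$

The sequence $V_j$ is bounded, so iteration gives $\|v\|_{L^2(B_{2R})}=V_0\le CE\sum_j2^{-j}$. By (6.1), $\|\nabla v\|_{L^2(B_R)}=O(E)$. ∎

**Theorem 6.2.** *If $K>0$, then every admissible surface with $N$ faces satisfies $E_s(\Gamma^h)\ge cN^{-3/2}$.*

*Proof.* Put $\zeta=(\phi+i\mu_0\chi)\circ\pi$, a smooth function near $x_0$ in $\mathbb R^3$. On an oriented plane, let $\bar\partial$ be the Euclidean Cauchy-Riemann operator.

First consider the tangent plane at $x_0$, with complex coordinate $x$ centered at $x_0$, and let $\mu_0=1$. On this plane $d=\frac\kappa2|x|^2+O(|x|^3)$, and the component of $\nabla d$ along the plane is $\kappa x+O(|x|^2)$. From $D\pi=I-\nabla d\otimes\nabla d-dD^2d$ we get, for unit vectors $\tau$ in the plane,

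$$
|D\pi\,\tau|^2=1-\kappa^2|x|^2-\kappa^2(x\cdot\tau)^2+O(|x|^3)=1-\frac32\kappa^2|x|^2-\frac{\kappa^2}2\operatorname{Re}(x^2\bar\tau^2)+O(|x|^3).
$$

As $\phi+i\chi$ is conformal, this quadratic form in $\tau$ is proportional to $|\partial\zeta\,\tau+\bar\partial\zeta\,\bar\tau|^2$. Comparing coefficients gives

$$
\bar\partial\zeta=-\frac{\kappa^2}4\,\partial\zeta(0)\,x^2+O(|x|^3).
$$

So at $x_0$ the second derivative of $\bar\partial\zeta$ in *every* unit direction has modulus $\frac12\kappa^2|\partial\zeta(0)|>0$.

These second derivatives depend continuously on the point, the plane, the direction and $\mu_0$. Hence, if $R$ and $\delta_0$ are small in terms of $\Gamma$, every face $T$ with $\pi(T)\subset B_R$ satisfies

$$
|\partial_\tau^2\bar\partial\zeta|\ge c\quad\text{on }T,\ \text{for all unit vectors }\tau\text{ parallel to }T .\tag{6.3}
$$

Along a face, $\nu$ varies by at most $C\delta_0$. Since the Gauss map is a diffeomorphism, all faces have diameter $h_T\le C\delta_0$. For small $\delta_0$, the faces with $\pi(T)\subset B_R$ therefore have total area at least $c$.

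Fix such a face. We use a bubble function, as in a posteriori error analysis [Ver13]. Let $\beta$ be the product of the barycentric coordinates of $T$, and let $Q$ be the quadratic Taylor polynomial of $\bar\partial\zeta$ at a vertex. Applying (6.3) along the longest side gives $\max_T|Q|\ge ch_T^2$. Write $\|\cdot\|_T$ for the norm of $L^2(T)$. Affine transformation to a reference triangle shows, with constants independent of the shape of $T$, that

$$
\|Q\|_T\ge ch_T^2|T|^{1/2},\qquad\int_T\beta|Q|^2\ge c\|Q\|_T^2,\qquad\|\nabla(\beta\bar Q)\|_T\le C\frac{h_T}{|T|}\|Q\|_T .
$$

Moreover, $\|\bar\partial\zeta-Q\|_T\le Ch_T^3|T|^{1/2}\le C\delta_0\|Q\|_T$.

Put $\zeta_h=\phi_h+i\mu_0\chi_h$. For small $\delta_0$, splitting $\zeta=(\zeta-\zeta_h)+\zeta_h$ and integrating the first part by parts yields

$$
c\|Q\|_T^2\le\Big|\int_T\bar\partial\zeta\;\beta\bar Q\Big|\le C\Big(\frac{h_T}{|T|}\|\zeta-\zeta_h\|_T+\|\bar\partial\zeta_h\|_T\Big)\|Q\|_T .
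$$

Since $|T|\le h_T^2\le C$, it follows that

$$
|T|^2\le h_T|T|^{3/2}\le C\big(\|\zeta-\zeta_h\|_T+\|\bar\partial\zeta_h\|_T\big).
$$

We square and sum over the faces with $\pi(T)\subset B_R$. As $|\bar\partial\zeta_h|\le C|JA\nabla\phi_h-\mu_0\nabla\chi_h|$, Lemmas 4.1 and 6.1 give $\sum|T|^4\le CE^2$. By Hölder's inequality,

$$
c\le\Big(\sum|T|\Big)^4\le N^3\sum|T|^4\le CN^3E^2 . \qquad ∎
$$

This completes the proof of Theorem 2.2.

## 7 Examples

**Example 7.1 (Sphere).** Examples 5.1 and 5.3 of [HV11] are posed on the unit sphere and show second order convergence. By Theorem 3.4, a bounded subdivision of any regular family of meshes on the sphere yields third order with quadratic elements. This holds with and without the mean value constraint. The faces remain flat, and no Jacobian of $\pi$ has to be evaluated. By Theorem 6.2, exact solution on admissible polyhedra cannot give a higher worst-case order. The same holds for every ellipsoid.

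**Example 7.2 (Torus).** The torus of [HV11, Example 5.4] has $K<0$ where $x_1^2+x_2^2<1$. By Theorem 5.1, the worst-case order $N^{-1}$ cannot be improved by grading the mesh, by stretching the triangles or by moving the vertices off the surface, even if the state equation is solved exactly on the polyhedron. This applies to every surface of positive genus.

**Example 7.3 (Vanishing curvature).** The surface $x_1^4+x_2^4+x_3^4=1$ is convex, and $K$ vanishes along three curves. Theorem 3.5 gives $\mathcal E_s(N)=o(N^{-1})$. We have not determined the exact order for such surfaces.

The lower bounds concern the problem posed on the polyhedron with its own metric and with the closest point projection. They do not restrict curved elements, corrected coefficients or other transfer maps. The angles produced by Lemma 3.3 are bounded below uniformly in $h$, but the bound is small. We have not optimized the constants or tested the construction numerically.
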